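# A Strongly Convergent Shrinking Method in Every Banach Space with the Fixed Point Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation in norm of fixed points of a nonexpansive self-mapping of a closed convex set in Banach space. We give an algorithm that uses only values of the mapping, convex combinations and norms. It converges strongly to a fixed point from every starting point if and only if every nonempty closed convex invariant set contains a fixed point. In particular, it solves every solvable problem in every space with the fixed point property, with no smoothness assumption. We also prove that the coefficients must in general depend on the problem. In every nonsmooth Banach space that contains $\ell^2$ isometrically, each iteration with prescribed convex coefficients fails on some solvable problem. Such spaces include uniformly convex ones arbitrarily close to Hilbert space.

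## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Banach space $X$, and let $T:C\to C$ be *nonexpansive*, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. The subject of this paper is the construction of a sequence that converges in norm to a point $x^*$ with

$$x^*\in C\quad\text{and}\quad Tx^*=x^*. \tag{1.1}$$

Through resolvents, this problem contains the monotone Variational Inequality Problem (VIP) in Hilbert space, as well as the problem of finding a zero of an $m$-accretive operator.

For the VIP, Censor, Gibali and Reich [6] obtained two strongly convergent variants of Korpelevich's extragradient method [16]. One rests on Haugazeau's method [11], see also [1], and the other on the shrinking projection method [25]. Both intersect sets of the form $\{z\mid\|y-z\|\le\|x-z\|\}$, which are half-spaces in Hilbert space but need not be convex elsewhere. Both also compute their coefficients from the iterates, whereas Halpern's method [10] converges strongly in Hilbert space with coefficients fixed in advance. This suggests two questions. Which property of the space is really needed for strong convergence? And is it ever necessary to compute the coefficients from the iterates?

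Beyond Hilbert space, the general convergence theorems known to us rely on smoothness or on compactness. Browder's approximants [3] and Halpern's iterates converge strongly in uniformly smooth spaces, and in certain other spaces with a uniformly Gâteaux differentiable norm; see Reich [22] and Shioji and Takahashi [24]. The hybrid method of Matsushita and Takahashi [19] requires a smooth, uniformly convex space, and its cuts use the closed convex hull of an entire set of approximate fixed points. Averaged iterates converge strongly in any space when $C$ is compact [13], but not in general, even in $\ell^2$ [8, 12]. Cesàro means also fail there [2]. We know of no strongly convergent method, using finitely many values of $T$ per step, that covers even all uniformly convex spaces.

Existence theory reaches much further. A space has the *fixed point property* (FPP) if (1.1) is solvable whenever $C$ is bounded. Reflexive spaces with normal structure have the FPP [14], as do uniformly nonsquare spaces [7] and a renorming of $\ell^1$ [17]. According to a recent preprint [21], so does every reflexive space.

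We answer both questions.

- **Existence of fixed points in invariant sets is all that is needed.** One algorithm converges strongly to a fixed point from every starting point exactly when each nonempty closed convex invariant set contains a fixed point (Theorems 4.1 and 4.2). Under this condition its residual after $k$ evaluations of $T$ is $o(1/k)$. No method built from values of $T$ and convex combinations works from every starting point under a weaker condition. The algorithm covers every solvable problem in every space with the FPP and hence, granting [21], in every reflexive space. It also yields an extragradient-type method for solvable accretive inclusions with a Lipschitz forward term in these spaces (Theorem 4.4).

- **Prescribed convex coefficients cannot achieve this.** If $X$ is not smooth and contains $\ell^2$ isometrically, then every iteration with prescribed convex coefficients fails on some solvable problem in $X$ (Theorem 6.1). The iteration may use its whole history, any number of auxiliary points, and any mixture of averaging and anchoring at the starting point.

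The first result is theoretical. The algorithm contains an exhaustive search, and we give no rate for the distance to its limit.

Section 2 collects preliminaries. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 describes iterations with prescribed coefficients, and Section 6 proves that they fail.

## 2 Preliminaries

We write $\operatorname{Fix}T$ for the solution set of (1.1), and $t_+:=\max\{t,0\}$. The space $X$ is *smooth* if, for each unit vector $e$, exactly one functional $\varphi$ satisfies $\|\varphi\|=\varphi(e)=1$. We use Schur's theorem in the following form: every weakly Cauchy sequence in $\ell^1$ converges in norm.

**Definition 2.1** *An* invariant set *is a nonempty, closed and convex set $D\subseteq C$ with $T(D)\subseteq D$. For $x\in C$, let $K(x)$ be the smallest invariant set containing $x$, and put*

$$\rho(x):=\sup\{\|y-x\|\mid y\in K(x)\}. \tag{2.1}$$

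Define mappings $U_j:C\to C$ by

$$U_0:=I,\qquad U_{2j-1}:=TU_{j-1},\qquad U_{2j}:=\tfrac12(U_p+U_q)\qquad(j\ge1), \tag{2.2}$$

where $p,q\ge0$ are determined by $j=2^p(2q+1)$. Each $U_j$ arises from earlier ones by a single operation. Thus $U_0x,\dots,U_nx$ and the number

$$\rho_n(x):=\max_{0\le j\le n}\|U_jx-x\| \tag{2.3}$$

can be computed with at most $n$ evaluations of $T$.

**Lemma 2.2** *Let $x\in C$.*

*(a) The set $\{U_jx\mid j\ge0\}$ is dense in $K(x)$, and $\rho_n(x)$ increases to $\rho(x)$.*

*(b) If $z\in\operatorname{Fix}T$, then $\|y-z\|\le\|x-z\|$ for all $y\in K(x)$. In particular, $\rho(x)\le2\|x-z\|$.*

**Proof.** The set in (a) lies in $K(x)$, contains $x$, and is closed under $T$ and under midpoints. Its closure is therefore an invariant set, and so equals $K(x)$. For (b), the set $\{y\in C\mid\|y-z\|\le\|x-z\|\}$ is invariant and contains $x$. ■

The next estimate is due to Sabach and Shtern [23]. We include its short proof.

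**Lemma 2.3** *Let $a\in C$ with $\rho(a)<\infty$, let $\lambda_l:=2/(l+2)$, and define*

$$h^0:=a,\qquad h^{l+1}:=\lambda_{l+1}a+(1-\lambda_{l+1})Th^l. \tag{2.4}$$

*Then $h^l\in K(a)$ and $\|h^l-Th^l\|\le4\rho(a)/(l+2)$ for all $l\ge0$.*

**Proof.** Both $h^l$ and $Th^l$ belong to $K(a)$, so $\|a-Th^l\|\le\rho(a)$. Put $d_l:=\|h^{l+1}-h^l\|$. Then $d_0\le\rho(a)$, and for $l\ge1$,

$$h^{l+1}-h^l=(\lambda_{l+1}-\lambda_l)(a-Th^{l-1})+(1-\lambda_{l+1})(Th^l-Th^{l-1}).$$

Hence

$$d_l\le\frac{2\rho(a)}{(l+2)(l+3)}+\frac{l+1}{l+3}\,d_{l-1},$$

and induction gives $d_l\le2\rho(a)/(l+2)$. Finally, $\|h^l-Th^l\|\le d_l+\lambda_{l+1}\rho(a)$. ■

## 3 The shrinking hull algorithm

Our only hypothesis is the following one.

**Condition 3.1** *Every invariant set contains a fixed point of $T$.*

For a mapping that has a fixed point, this is the conditional fixed point property studied by Bruck [4, 5].

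**Algorithm 3.2** ***The shrinking hull algorithm***

**Step 0:** *Choose $x^0\in C$ and put $n=1$.*

**Step 1:** *Put $a^{n,0}:=x^0$. For $i=1,\dots,n$ in turn, let $j$ be the least index in $\{0,\dots,n\}$ for which*

$$\rho_n(U_ja^{n,i-1})\le2^{-i}+4^{-n}, \tag{3.1}$$

*or let $j=0$ if there is none, and put $a^{n,i}:=U_ja^{n,i-1}$.*

**Step 2:** *Perform $2^n$ steps of (2.4) with $a=a^{n,n}$, and put $x^n:=h^{2^n}$.*

**Step 3:** *Increase $n$ by one and go to* ***Step 1.***

Iteration $n$ uses at most

$$c_n:=n^2(n+2)+2^n \tag{3.2}$$

evaluations of $T$. The total number used to produce $x^1,\dots,x^n$ is therefore $k_n=2^{n+1}+O(n^4)$.

### 3.1 Connection with the shrinking projection method

The second algorithm of [6] constructs decreasing convex sets that contain all solutions, and selects a point from each of them by projection. Algorithm 3.2 also produces decreasing convex sets, namely

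$$K(a^{n,0})\supseteq K(a^{n,1})\supseteq\dots\supseteq K(a^{n,n}).$$

Each of these only has to contain one solution. Their diameters can therefore tend to zero, and no projection is needed.

The use of convex semigroups of nonexpansive mappings to reach the fixed point set goes back to Bruck's existence proofs for nonexpansive retractions [4, 5]. An algorithm must, in addition, recognize points that are close to that set, and a small residual does not certify this. Under Condition 3.1, however, Lemma 2.2 gives

$$\operatorname{dist}(x,\operatorname{Fix}T)\le\rho(x)\le2\operatorname{dist}(x,\operatorname{Fix}T), \tag{3.3}$$

and $\rho$ can be approximated from below by finite computations. Step 1 keeps the first candidate that these computations have not yet refuted. This selection rule is the identification by enumeration of Gold [9]. For the computability of fixed points under geometric assumptions on the space, see Neumann [20].

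## 4 Convergence of the shrinking hull algorithm

**Theorem 4.1** *Let $C$ be a nonempty closed convex subset of a real Banach space, and let $T:C\to C$ be nonexpansive and satisfy Condition 3.1. Then, for every $x^0\in C$, the sequence $\{x^n\}$ generated by Algorithm 3.2 converges strongly to a point of $\operatorname{Fix}T$. Moreover,*

$$\|x^n-Tx^n\|\le2^{3-n}\operatorname{dist}(x^0,\operatorname{Fix}T)\quad\text{and}\quad\lim_{n\to\infty}k_n\|x^n-Tx^n\|=0. \tag{4.1}$$

**Proof.** Let $x\in C$ and $\delta>0$. By Condition 3.1, $K(x)$ contains a fixed point $z$. By Lemma 2.2(a), some $j$ satisfies $\|U_jx-z\|\le\delta/2$, and then $\rho(U_jx)\le\delta$ by Lemma 2.2(b). We may therefore define $a^0:=x^0$ and

$$j_i:=\min\{j\ge0\mid\rho(U_ja^{i-1})\le2^{-i}\},\qquad a^i:=U_{j_i}a^{i-1}\qquad(i\ge1). \tag{4.2}$$

The invariant sets $C_i:=K(a^i)$ decrease, and $\operatorname{diam}C_i\le2^{1-i}$ for $i\ge1$. By completeness, their intersection consists of a single point $x^*$. Since $T$ maps this intersection into itself, $x^*\in\operatorname{Fix}T$.

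We claim that, for each $i$,

$$a^{n,i}=a^i\quad\text{for all sufficiently large }n. \tag{4.3}$$

This is clear for $i=0$. Suppose that it holds for $i-1$, and consider $n\ge\max\{i,j_i\}$ so large that $a^{n,i-1}=a^{i-1}$. The index $j_i$ passes the test (3.1), because $\rho_n\le\rho$. For each of the finitely many $j<j_i$,

$$\lim_{n\to\infty}\rho_n(U_ja^{i-1})=\rho(U_ja^{i-1})>2^{-i}, \tag{4.4}$$

so $j$ fails the test for all large $n$. This proves (4.3).

Fix $i\ge1$. For large $n$, the points $a^{n,n}$ and $x^n$ are obtained from $a^{n,i}=a^i$ by convex combinations and applications of $T$. Hence they belong to $C_i$, and

$$\|x^n-x^*\|\le2^{1-i},\qquad\rho(a^{n,n})\le2^{1-i}.$$

Thus $x^n\to x^*$ and $\rho(a^{n,n})\to0$. Lemma 2.3 gives $\|x^n-Tx^n\|\le2^{2-n}\rho(a^{n,n})$, which yields the limit in (4.1). The inequality in (4.1) follows because $\rho(a^{n,n})\le2\|a^{n,n}-z\|\le2\|x^0-z\|$ for every $z\in\operatorname{Fix}T$. ■

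The hypothesis cannot be weakened, for this or any other method based on convex combinations.

**Theorem 4.2** *For a nonexpansive self-mapping $T$ of a nonempty closed convex set $C$, the following are equivalent.*

*(a) Condition 3.1 holds.*

*(b) For every $x^0\in C$, Algorithm 3.2 converges strongly to a fixed point.*

*(c) For every $x^0\in C$ there is a sequence that starts at $x^0$, has a fixed point as a weak cluster point, and has each later term in the convex hull of the preceding terms and their images under $T$.*

**Proof.** Theorem 4.1 shows that (a) implies (b). Listing all the points computed by the algorithm shows that (b) implies (c). Assume (c), let $D$ be an invariant set, and take $x^0\in D$. The sequence in (c) remains in $D$, which is weakly closed. Hence $D$ contains a fixed point. ■

**Corollary 4.3** *Assume that $X$ has the FPP, or that $X$ is reflexive and strictly convex. Then the conclusions of Theorem 4.1 hold for every nonexpansive $T:C\to C$ with $\operatorname{Fix}T\ne\emptyset$.*

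**Proof.** Let $z\in\operatorname{Fix}T$ and let $D$ be an invariant set. In the first case, the intersection of $D$ with a large closed ball centered at $z$ is a bounded invariant set, so it contains a fixed point. In the second case, $D$ has a unique point $y$ nearest to $z$. Since $Ty\in D$ and $\|Ty-z\|\le\|y-z\|$, we have $Ty=y$. ■

The theorem of the preprint [21] states that every nonexpansive self-mapping of a nonempty closed bounded convex subset of a real reflexive Banach space has a fixed point. With that theorem, Corollary 4.3 applies to all reflexive spaces. None of our proofs depends on it.

We now return to the problem treated in [6]. An operator $B:X\rightrightarrows X$ is *accretive* if $\|x-x'\|\le\|x-x'+\lambda(w-w')\|$ whenever $w\in Bx$, $w'\in Bx'$ and $\lambda>0$. It is *$m$-accretive* if, in addition, each $I+\lambda B$ is surjective. Given an $m$-accretive $A$, an $L$-Lipschitz mapping $f:X\to X$ and $\tau\in(0,1/L)$, consider the inclusion

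$$0\in Ax+f(x) \tag{4.5}$$

and the inner iteration

$$y^0:=x,\qquad y^{l+1}:=(I+\tau A)^{-1}(x-\tau f(y^l)). \tag{4.6}$$

In Hilbert space, with $A$ the normal cone of the feasible set, (4.5) is the VIP, and $y^1,y^2$ are the two points of Korpelevich's step.

**Theorem 4.4** *Let $X$ be as in Corollary 4.3 and let $A,f,\tau$ be as above. Assume that $A+f$ is accretive and that (4.5) has a solution. Run Algorithm 3.2 with $C=X$, replacing each value $Tx$ needed in iteration $n$ by the first point $y^{l+1}$ of (4.6) that satisfies*

$$\|y^{l+1}-y^l\|\le(1-\tau L)\delta_n,\qquad\delta_n:=4^{-n}/(2c_n).$$

*Then $\{x^n\}$ converges strongly to a solution of (4.5).*

**Proof.** The mapping $y\mapsto(I+\tau A)^{-1}(x-\tau f(y))$ is a $\tau L$-contraction. Denote its fixed point by $Tx$. The inner iteration stops after finitely many steps, at a point within $\delta_n$ of $Tx$. Since $x-Tx\in\tau(A+f)(Tx)$, accretivity shows that $T$ is nonexpansive. Its fixed points are the solutions of (4.5), and it satisfies Condition 3.1 by the proof of Corollary 4.3.

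To each point computed in iteration $n$ associate its *exact counterpart*, obtained from $x^0$ by the same operations with exact values of $T$. By nonexpansiveness, the two differ by at most $c_n\delta_n$. Hence the computed left-hand side of (3.1) differs by at most $4^{-n}$ from the value of $\rho_n$ at the exact counterpart of the candidate.

Repeat the induction that proves (4.3). The index $j_i$ still passes the test, thanks to the term $4^{-n}$ in (3.1), and each $j<j_i$ still fails eventually, by (4.4). Thus (4.3) holds for the exact counterparts. The exact counterparts of $x^n$ therefore converge to $x^*$, and so does $x^n$, because $c_n\delta_n\to0$. ■

## 5 Iterations with prescribed coefficients

Algorithm 3.2 selects its convex combinations by measuring distances. We now consider methods that make no such measurements. In the spirit of Mann [18], they have the following general form.

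**Algorithm 5.1** ***A prescribed scheme***

**Step 0:** *Independently of the problem, fix an infinite set $\mathcal N$ of positive integers and nonnegative numbers $\alpha_j$ and $\alpha_{ji}$, for $0\le i<j$, such that $\alpha_j+\sum_{i<j}\alpha_{ji}=1$ for all $j\ge0$.*

**Step 1:** *Given $T$ and $x^0\in C$, compute*

$$x^j=\alpha_jx^0+\sum_{i<j}\alpha_{ji}Tx^i\qquad(j=1,2,\dots). \tag{5.1}$$

**Step 2:** *Output the points $x^N$ with $N\in\mathcal N$.*

The scheme *succeeds* on $(T,x^0)$ if its outputs converge strongly to a fixed point. Nothing is required of the other iterates. Since each $x^j$ is itself a convex combination of $x^0$ and values of $T$, the form (5.1) also covers combinations that involve earlier iterates. It includes the methods of Mann and Halpern, multistep variants of them, and Cesàro means.

We analyze (5.1) by reading it backwards as a Markov chain. From the index $j$, move to $i<j$ with probability $\alpha_{ji}$, or stop with probability $\alpha_j$. Let $j=I_0>I_1>\dots>I_\Lambda$ be the resulting path, and let $\mathbb E_j$ denote expectation. For a sequence $d=(d_i)$ of numbers or vectors, define

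$$(Gd)_j:=\mathbb E_j\sum_{t=1}^{\Lambda}d_{I_t}=\sum_{i<j}G_{ji}d_i, \tag{5.2}$$

where $G_{ji}$ is the probability that the path from $j$ visits $i$.

A *rate* is a rational number in $(0,1)$. For a rate $\varepsilon$, put

$$y_j(\varepsilon):=\mathbb E_j(1-\varepsilon)^\Lambda,\qquad\mu_{N,\varepsilon}(i):=\varepsilon\,G_{Ni}\,y_i(\varepsilon)\quad(i<N). \tag{5.3}$$

We regard $\mu_{N,\varepsilon}$ as a measure on the indices. Observe that $0<y_j(\varepsilon)\le1$ and that $y_j(\varepsilon)$ is nonincreasing in $\varepsilon$. Conditioning on the first move gives

$$(Gd)_j=\sum_{i<j}\alpha_{ji}\big((Gd)_i+d_i\big),\qquad y_j(\varepsilon)=\alpha_j+(1-\varepsilon)\sum_{i<j}\alpha_{ji}\,y_i(\varepsilon). \tag{5.4}$$

**Lemma 5.2** *Let $\{x^j\}$ be given by (5.1) and let $\varepsilon$ be a rate.*

*(a) We have $x^j=x^0+\sum_{i<j}G_{ji}(Tx^i-x^i)$.*

*(b) If $V:C\to[0,\infty)$ is convex, $V(x^0)\le1$ and $V\circ T\le(1-\varepsilon)V$, then $V(x^j)\le y_j(\varepsilon)$.*

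*(c) The total mass of $\mu_{N,\varepsilon}$ is at most one. Equivalently, $(Gy(\varepsilon))_N\le1/\varepsilon$.*

*(d) For every nonnegative sequence $d$,*

$$\int\min\{1,Gd\}\,d\mu_{N,\varepsilon}\le2\sqrt{(Gd)_N}. \tag{5.5}$$

**Proof.** Parts (a) and (b) follow from (5.4) by induction on $j$.

Start the path at $N$ and mark each of $I_1,\dots,I_\Lambda$ independently with probability $\varepsilon$. By the Markov property, $\mu_{N,\varepsilon}(i)$ is the probability that $i$ is the last marked index of the path. This proves (c). It also shows that $\mu_{N,\varepsilon}(B)$ is at most the probability that the path visits $B$.

Take $B=\{i\mid(Gd)_i\ge\xi\}$ with $\xi>0$. By the Markov property at the first visit to $B$, this probability is at most $(Gd)_N/\xi$. The integral in (5.5) is thus at most $\xi+(Gd)_N/\xi$. Taking the infimum over $\xi$ proves (d). ■

Replacing $\mathcal N$ by an infinite subset preserves success. By a diagonal argument, we may therefore assume that the limits

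$$\Gamma(\varepsilon,\gamma):=\lim_{N\to\infty}\int y(\gamma)\,d\mu_{N,\varepsilon} \tag{5.6}$$

exist for all rates $\varepsilon,\gamma$. Here and below, $N$ ranges over $\mathcal N$. The numbers $\Gamma(\varepsilon,\gamma)$ lie in $[0,1]$ and are nonincreasing in $\gamma$. We put $\Gamma(\varepsilon):=\sup_\gamma\Gamma(\varepsilon,\gamma)$ and single out two properties that the coefficients may have.

**Condition 5.3** *For every rate $\varepsilon$,*

$$\lim_{\beta\downarrow0}\ \sup_{N}\ \mu_{N,\varepsilon}\{i\mid y_i(\varepsilon)\le\beta\}=0.$$

**Condition 5.4** *There is $\kappa\in(0,1]$ such that $\Gamma(\varepsilon)\ge\kappa$ for all sufficiently small rates $\varepsilon$.*

## 6 Failure of iterations with prescribed coefficients

**Theorem 6.1** *Let $X$ be a real Banach space that is not smooth and contains a linearly isometric copy of $\ell^2$. For every prescribed scheme there are a bounded closed convex set $C\subset X$, a nonexpansive mapping $T:C\to C$ with $\operatorname{Fix}T\ne\emptyset$, and a point $x^0\in C$ such that the scheme does not succeed on $(T,x^0)$.*

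The proof consists of two lemmas. The first shows that success in a nonsmooth plane forces Conditions 5.3 and 5.4. The second shows that these conditions force failure in $\ell^2$.

The first lemma exploits the nonuniqueness of norm-one projections onto a line in a nonsmooth space. For related phenomena concerning nonexpansive retractions, compare Kopecká and Reich [15].

**Lemma 6.2** *Let $X$ be nonsmooth. If a prescribed scheme succeeds for every nonexpansive self-mapping of a triangle in $X$ and every starting point, then it satisfies Conditions 5.3 and 5.4.*

**Proof.** Choose a unit vector $e$ and distinct functionals $\varphi_+,\varphi_-$ with $\|\varphi_\pm\|=\varphi_\pm(e)=1$. They are linearly independent, so there is $w$ with $\varphi_\pm(w)=\pm1$. The linear mappings $\Pi_\pm x:=\varphi_\pm(x)e$ have norm one and send $ue+vw$ to $(u\pm v)e$. Put

$$C:=\{ue+vw\mid0\le v\le1,\ |u|\le1-v\},\qquad x^0:=w.$$

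Let $\psi_1,\psi_2,\dots$ be nondecreasing functions on $[0,1]$ that vanish at $0$. Assume that $\psi:=\sum_l\psi_l$ is $1$-Lipschitz and positive on $(0,1]$. For $\xi$ in the closed unit ball of $\ell^\infty$, define

$$T_\xi(ue+vw):=\Big(u+\sum_l\xi_l\psi_l(v)\Big)e+\big(v-\psi(v)\big)w. \tag{6.1}$$

This mapping sends $C$ into itself, and its fixed points are the points with $v=0$.

To see that $T_\xi$ is nonexpansive, take $x=ue+vw$ and $x'=u'e+v'w$ in $C$. There are $\lambda\in[0,1]$ and $t\in[-1,1]$ such that

$$\psi(v)-\psi(v')=\lambda(v-v'),\qquad\sum_l\xi_l\big(\psi_l(v)-\psi_l(v')\big)=t\lambda(v-v').$$

Consequently,

$$T_\xi x-T_\xi x'=\Big((1-\lambda)I+\lambda\tfrac{1+t}2\,\Pi_++\lambda\tfrac{1-t}2\,\Pi_-\Big)(x-x'),$$

and the operator in parentheses has norm at most one.

Write the iterates as $x^j=u_je+v_jw$. The numbers $v_j$ do not depend on $\xi$. Put $F_l(N):=\sum_{i<N}G_{Ni}\psi_l(v_i)\ge0$. By Lemma 5.2(a),

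$$v_N=1-\sum_lF_l(N),\qquad u_N=\sum_l\xi_lF_l(N).$$

Since the scheme succeeds, $v_N\to0$, and $u_N$ converges for every $\xi$. By Schur's theorem,

$$\big(F_l(N)\big)_{l\ge1}\ \text{converges in the norm of }\ell^1\text{ to a vector with sum }1. \tag{6.2}$$

We apply (6.2) twice. First take

$$\psi_l(v):=\varepsilon\big(\min\{v,2^{1-l}\}-\min\{v,2^{-l}\}\big).$$

Then $\psi(v)=\varepsilon v$ and $v_j=y_j(\varepsilon)$. For every $M$,

$$\mu_{N,\varepsilon}\{i\mid y_i(\varepsilon)\le2^{-M}\}\le\varepsilon\sum_{i<N}G_{Ni}\min\{v_i,2^{-M}\}=\sum_{l>M}F_l(N).$$

By (6.2), the right-hand side tends to zero as $M\to\infty$, uniformly in $N$. This is Condition 5.3.

Next suppose that Condition 5.4 fails. Choose rates $t_l\le2^{-l}$ with $\Gamma(t_l)\le4^{-l-1}$, and take $\psi_l(v):=t_l(v-2^{-l})_+$. Lemma 5.2(b), applied to $V(ue+vw)=(v-2^{-l})_+$, gives

$$(v_i-2^{-l})_+\le y_i(t_l)\quad\text{for all }i\text{ and }l.$$

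If $v_i>2^{-l}$, then this inequality for $l+1$ gives $y_i(t_{l+1})>2^{-l-1}$. Therefore

$$\psi_l(v_i)\le2^{l+1}\,t_l\,y_i(t_l)\,y_i(t_{l+1})\quad\text{for all }i.$$

Multiplying by $G_{Ni}$ and summing over $i$, we obtain

$$\lim_{N\to\infty}F_l(N)\le2^{l+1}\Gamma(t_l,t_{l+1})\le2^{-l-1}.$$

These limits have sum at most $1/2$, which contradicts (6.2). ■

The geometry of the next lemma follows the examples of Genel and Lindenstrauss [8] and Hundal [12]: a vector is turned through an orthonormal sequence by very small angles. Those examples, and that of [2], concern particular iterations. The task here is to control an arbitrary scheme using only Conditions 5.3 and 5.4.

**Lemma 6.3** *Suppose that a prescribed scheme satisfies Conditions 5.3 and 5.4. Let $\{e_m\}_{m\ge1}$ be the standard basis of $\ell^2$, and let $C:=\{x\in\ell^2\mid x\ge0,\ \|x\|\le1\}$. Then there is a nonexpansive $T:C\to C$ with $T0=0$ for which the outputs of the scheme, started at $e_1$, do not converge in norm.*

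**Proof.** *Part 1: the half-spaces.* Put $n_0:=0$, $n_m:=n_{m-1}+2^{m+2}$ and $\eta_m:=\pi2^{-m-3}$. For $n_{m-1}<l\le n_m$, let $\theta_l:=(l-n_{m-1})\eta_m\in(0,\pi/2]$ and

$$u_l:=\cos\theta_l\,e_m+\sin\theta_l\,e_{m+1},\qquad\nu_l:=-\sin\theta_l\,e_m+\cos\theta_l\,e_{m+1}.$$

The metric projection onto $H_l:=\{x\mid\langle x,\nu_l\rangle\ge0\}$ is

$$R_lx=x+\big(-\langle x,\nu_l\rangle\big)_+\nu_l.$$

If $x\ge0$ and $x\notin H_l$, then $R_l$ replaces the component of $x$ in $\operatorname{span}\{e_m,e_{m+1}\}$ by its projection onto the ray through $u_l$. Hence $R_l(C)\subseteq C$.

Define $p_0:=e_1$ and $p_l:=R_lp_{l-1}$. Then $p_l$ is a positive multiple of $u_l$ for $l\ge1$, and

$$1\ge\|p_l\|\ge\prod_m(\cos\eta_m)^{2^{m+2}}\ge1-\sum_m2^{m+1}\eta_m^2=1-\frac{\pi^2}{32}>\frac12. \tag{6.3}$$

With $r_l:=\|p_l-p_{l-1}\|\le1$, we have $p_l-p_{l-1}=r_l\nu_l$ and

$$\langle p_{l-1},\nu_l\rangle=-r_l,\qquad\langle p_l,\nu_l\rangle=0,\qquad0\le\langle p_{l'},\nu_l\rangle\le1\quad(l'>l). \tag{6.4}$$

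*Part 2: the rates.* Let $\kappa$ be as in Condition 5.4, and put $\omega:=\kappa^2/400$ and $\omega_l:=2^{-l}\omega$. Choose a rate $\varepsilon_1\le1/2$ such that $\Gamma(\varepsilon)\ge\kappa$ for all rates $\varepsilon\le\varepsilon_1$. Given $\varepsilon_l$, choose successively a number $\beta_l\in(0,1)$, a rate $\gamma_l\le\varepsilon_l$ and a rate $\varepsilon_{l+1}$ such that

$$\sup_N\mu_{N,\varepsilon_l}\{i\mid y_i(\varepsilon_l)\le\beta_l\}\le\omega_l,\qquad\Gamma(\varepsilon_l)-\Gamma(\varepsilon_l,\gamma_l)\le\omega_l\beta_l,\qquad\varepsilon_{l+1}\le\omega_l\gamma_l. \tag{6.5}$$

The first choice is possible by Condition 5.3. Since $\sum_{l'\ge l}\varepsilon_{l'}\le2\varepsilon_l\le1$, the mappings

$$T_n:=I+\sum_{l=1}^n\varepsilon_l(R_l-I),\qquad T:=I+\sum_{l=1}^\infty\varepsilon_l(R_l-I) \tag{6.6}$$

are nonexpansive on $\ell^2$, map $C$ into itself and fix $0$.

We shall prove the following.

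**Claim.** *For each $m\ge1$, the iterates $x^j$ of the scheme for $T_{n_m}$, started at $e_1$, satisfy*

$$\liminf_{N\to\infty}\langle x^N,e_{m+1}\rangle>2\omega. \tag{6.7}$$

The claim implies the lemma. Indeed, $T_{n_m}$ depends only on $\varepsilon_1,\dots,\varepsilon_{n_m}$. Once these are chosen, select $N_m\in\mathcal N$ with $N_m\ge m$ and $\langle x^{N_m},e_{m+1}\rangle\ge2\omega$. Then require, in addition to (6.5), that $\varepsilon_{n_m+1}\le\omega/(2N_m)$. It follows that $\|Tx-T_{n_m}x\|\le\omega/N_m$ on $C$. By induction on $j$, the iterates $\tilde x^j$ for $T$ satisfy $\|\tilde x^j-x^j\|\le j\omega/N_m$. Hence

$$\langle\tilde x^{N_m},e_{m+1}\rangle\ge\omega\quad\text{for all }m,$$

which is impossible if the outputs converge in norm.

For the rest of the proof, fix $m$ and let $x^j$ be the iterates in the claim. Put

$$b:=n_{m-1},\qquad n:=n_m,\qquad k:=\frac{b+n}2,\qquad\zeta:=\frac{\varepsilon_{k-1}}{2m},\qquad\zeta':=\frac{\varepsilon_n}{2m}.$$

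Then $b<k-1$, $k+1\le n$, $\theta_k=\pi/4$ and $\theta_{k-1}>\pi/6$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_m\}$, and write

$$v_j:=\langle x^j,e_m\rangle,\qquad s_j:=\langle x^j,e_{m+1}\rangle,\qquad y_j^l:=y_j(\varepsilon_l),\qquad y_j^0:=0.$$

*Part 3: two distance estimates.* For $b<l\le n$, let $W$ be the distance to the closed convex cone

$$K_l:=\{x\in H_l\mid x\ge0,\ \langle x,e_i\rangle=0\text{ for }i<m\}.$$

This cone lies in $H_{l'}$ for $l'\le l$, and $R_{l'}$ maps it into itself for $l<l'\le n$. Thus $W\circ R_{l'}\le W$ for all $l'\le n$.

Since $H_{n_i}=\{x\mid\langle x,e_i\rangle\le0\}$, every $x\in C$ satisfies

$$W(x)^2=\sum_{i=1}^{m-1}\operatorname{dist}(x,H_{n_i})^2+\operatorname{dist}(x,H_l)^2.$$

So some $l'\le l$ has $\operatorname{dist}(x,H_{l'})^2\ge W(x)^2/m$. As $K_l\subseteq H_{l'}$,

$$W(R_{l'}x)^2\le W(x)^2-\operatorname{dist}(x,H_{l'})^2\le\Big(1-\frac1{2m}\Big)^2W(x)^2.$$

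Because $W$ is convex and $\varepsilon_{l'}\ge\varepsilon_l$, we get $W\circ T_n\le(1-\varepsilon_l/(2m))W$ on $C$. Applying Lemma 5.2(b) with $l=n$ and with $l=k-1$ gives

$$\|Px^j\|\le y_j(\zeta'),\qquad\tfrac12v_j-s_j\le\operatorname{dist}(x^j,H_{k-1})\le y_j(\zeta). \tag{6.8}$$

*Part 4: a linear model of the iterates.* Define

$$z^j:=\sum_{l=0}^{b-1}(y_j^{l+1}-y_j^l)p_l+(y_j^{k+1}-y_j^b)p_b=\sum_{l=1}^by_j^l(p_{l-1}-p_l)+y_j^{k+1}p_b. \tag{6.9}$$

The coefficients in the first expression are nonnegative and have sum $y_j^{k+1}$. Also, $p_b$ is a multiple of $e_m$, and $y_j^b\le y_j(\zeta)$. Hence, by (6.3),

$$\|z^j\|\le y_j^{k+1}\le y_j(\zeta'),\qquad2\langle z^j,e_m\rangle\ge y_j^{k+1}-y_j(\zeta). \tag{6.10}$$

The second expression in (6.9), together with (5.4), gives

$$z^j=\alpha_je_1+\sum_{i<j}\alpha_{ji}\hat z^i,\qquad\hat z^i:=z^i+\sum_{l=1}^b\varepsilon_lr_ly_i^l\,\nu_l-\varepsilon_{k+1}y_i^{k+1}p_b. \tag{6.11}$$

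We compare $\hat z^i$ with $T_bz^i$. Let $1\le l\le b$. In the first expression for $z^i$, the vectors $p_{l'}$ with $l'\le l-2$ have total coefficient $y_i^{l-1}$, and those with $l'>l$ have total coefficient at most $y_i^{k+1}-y_i^{l+1}$. By (6.4),

$$-\langle z^i,\nu_l\rangle=r_ly_i^l+a-a',\qquad\text{where }|a|\le2y_i^{l-1}\text{ and }0\le a'\le y_i^{k+1}-y_i^{l+1}.$$

The positive part of this number differs from $r_ly_i^l$ by at most $|a|+\min\{y_i^l,a'\}$. Therefore

$$\|T_bz^i-\hat z^i\|\le D_i+\varepsilon_{k+1},\qquad D_i:=\sum_{l=1}^b\varepsilon_l\Big(2y_i^{l-1}+\min\{y_i^l,\ y_i^{k+1}-y_i^{l+1}\}\Big). \tag{6.12}$$

These defects have a small total effect. For $l\ge2$, Lemma 5.2(c) gives $\varepsilon_l(Gy^{l-1})_N\le\varepsilon_l/\varepsilon_{l-1}\le\omega_{l-1}$. Splitting the indices according to whether $y_i^l\le\beta_l$, we also have

$$\varepsilon_l\sum_{i<N}G_{Ni}\min\{y_i^l,\ y_i^{k+1}-y_i^{l+1}\}\le\omega_l+\frac1{\beta_l}\int(y^{k+1}-y^{l+1})\,d\mu_{N,\varepsilon_l}.$$

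The integral tends to $\Gamma(\varepsilon_l,\varepsilon_{k+1})-\Gamma(\varepsilon_l,\varepsilon_{l+1})$, which is at most $\omega_l\beta_l$ by (6.5). Summing over $l$ yields

$$\limsup_{N\to\infty}(GD)_N\le4\omega. \tag{6.13}$$

*Part 5: comparison with the model.* Put

$$\sigma_i:=\langle T_nx^i-x^i,e_{m+1}\rangle=\sum_{l=b+1}^n\varepsilon_l\big(-\langle x^i,\nu_l\rangle\big)_+\cos\theta_l\ge0.$$

By Lemma 5.2(a), $s_j=(G\sigma)_j$. The projection $P$ commutes with $T_b$, and $\sin\theta_l\le\cos\theta_l$ for $b<l\le k$. Hence

$$\|PT_nx^i-T_bPx^i\|=\sum_{l=b+1}^n\varepsilon_l\big(-\langle x^i,\nu_l\rangle\big)_+\sin\theta_l\le\sigma_i+2\varepsilon_{k+1}. \tag{6.14}$$

Let $\Delta_j:=\|Px^j-z^j\|$ and $\gamma:=\gamma_k$, so that $\varepsilon_{k+1}\le\omega\gamma$. From (5.1), (6.11), (6.12), (6.14) and the nonexpansiveness of $T_b$,

$$\Delta_j\le\sum_{i<j}\alpha_{ji}\big(\Delta_i+D_i+\sigma_i+3\omega\gamma\big). \tag{6.15}$$

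Put $g_j:=y_j(\zeta')-y_j(\gamma)\ge0$. Since $\zeta'\le\gamma/2$, (5.4) gives

$$g_j\ge\sum_{i<j}\alpha_{ji}\Big((1-\gamma)g_i+\frac\gamma2\,y_i(\zeta')\Big). \tag{6.16}$$

We show by induction that

$$\Delta_j\le4g_j+(GD)_j+s_j+3\omega. \tag{6.17}$$

This holds for $j=0$, since $\Delta_0=0$. Suppose that it holds for all $i<j$. By (6.8) and (6.10), we also have $\Delta_i\le2y_i(\zeta')$. Averaging these two bounds with weights $1-\gamma$ and $\gamma$ gives

$$\Delta_i\le4\Big((1-\gamma)g_i+\frac\gamma2\,y_i(\zeta')\Big)+(GD)_i+s_i+3\omega(1-\gamma).$$

Insert this in (6.15), and use (6.16), (5.4) and $s=G\sigma$. The result is (6.17).

*Part 6: proof of the claim.* By (6.10), (6.8) and (6.17),

$$y_j^{k+1}\le y_j(\zeta)+2v_j+2\Delta_j\le5y_j(\zeta)+8g_j+6\omega+2(GD)_j+6s_j.$$

Since $y_j^{k+1}\le1$, it follows that

$$y_j^{k+1}\le5y_j(\zeta)+8g_j+6\omega+\min\big\{1,\ (G(2D+6\sigma))_j\big\}. \tag{6.18}$$

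We integrate (6.18) with respect to $\mu_{N,\varepsilon_k}$. By (6.5) and the choice of $\varepsilon_1$,

$$\lim_{N\to\infty}\int y^{k+1}\,d\mu_{N,\varepsilon_k}\ge\Gamma(\varepsilon_k,\gamma_k)\ge\kappa-\omega,\qquad\lim_{N\to\infty}\int g\,d\mu_{N,\varepsilon_k}\le\omega.$$

By Lemma 5.2(c) and the inequality $2m\le2^{k-1}$,

$$\int y(\zeta)\,d\mu_{N,\varepsilon_k}\le\varepsilon_k(Gy(\zeta))_N\le\frac{2m\,\varepsilon_k}{\varepsilon_{k-1}}\le2m\,\omega_{k-1}\le\omega.$$

Applying Lemma 5.2(d) to the last term of (6.18), we arrive at

$$\liminf_{N\to\infty}2\sqrt{2(GD)_N+6s_N}\ge\kappa-20\omega\ge\frac\kappa2.$$

Thus $\liminf_N\big(2(GD)_N+6s_N\big)\ge\kappa^2/16=25\omega$. In view of (6.13), $\liminf_Ns_N\ge17\omega/6>2\omega$. This is (6.7). ■

**Proof of Theorem 6.1.** Every nonexpansive self-mapping of a triangle has a fixed point. If the scheme fails for one of these mappings, we are done. Otherwise it satisfies Conditions 5.3 and 5.4, by Lemma 6.2. Lemma 6.3 then provides a problem on which it fails, inside the isometric copy of $\ell^2$. ■

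**Corollary 6.4** *Let $E$ be a finite-dimensional normed space, and let $X:=E\oplus_2\ell^2$. A prescribed scheme that succeeds on every solvable problem (1.1) in $X$, from every starting point, exists if and only if $E$ is smooth.*

**Proof.** If $E$ is smooth, then $X$ is uniformly smooth. In a uniformly smooth space, Halpern's iteration $x^j=(x^0+jTx^{j-1})/(j+1)$ converges strongly to a fixed point whenever one exists [22, 24]. If $E$ is not smooth, Theorem 6.1 applies. ■

**Remark 6.5** *Take $E=\mathbb R^2$ with the norm $\sqrt{u^2+v^2}+\delta|v|$, where $\delta>0$. Then $E\oplus_2\ell^2$ is uniformly convex and nonsmooth, and its norm is within a factor $1+\delta$ of a Hilbert norm. In this space Algorithm 3.2 solves every solvable problem (1.1), while no prescribed scheme does.*

**Remark 6.6** *Theorem 6.1 also excludes implicit methods whose $N$-th output can be approximated within $2^{-N}\operatorname{diam}C$ by a finite computation of the form (5.1) that does not depend on $T$. Concatenating these computations gives a prescribed scheme with the same limiting behavior. By the contraction principle, this applies to Browder's approximants and to the proximal point method for $I-T$, each with prescribed parameters. The theorem makes no assertion about schemes with negative coefficients, whose iterates may leave $C$.*

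**Remark 6.7** *The algorithms of [6] converge to the solution nearest to $x^0$. We do not claim this for Algorithm 3.2. Its limit $x^*$ lies in $K(x^0)$, so Lemma 2.2 gives $\|x^*-x^0\|\le2\operatorname{dist}(x^0,\operatorname{Fix}T)$.*
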